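# The Cost of Incentives for Statistics Defined by Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scoring rule divides the distributions into convex cells, one for each report. To elicit a statistic to accuracy $\gamma$, it therefore needs at least $M(\gamma)$ reports, where $M(\gamma)$ is the size of the smallest cover by convex sets on each of which the statistic is known to within $\gamma$. This paper proves a converse on every compact convex set of distributions. If a continuous statistic is a function of a continuous $k$-dimensional statistic defined by $k$ moment conditions, then a scoring rule with $M(\gamma)^{O(k^2\log 2k)}$ reports elicits it to accuracy $3\gamma$ at every distribution. The exponent depends on neither the state space nor the accuracy. The moment conditions need not be smooth, nor be the first-order conditions of any score. The exponent cannot be lowered below order $\sqrt{k}/\log k$. For an arbitrary statistic, the number of buy-or-sell decisions needed to elicit it is polynomially related to the size of the smallest audit that verifies it, up to a factor of five in accuracy.

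## 1 Introduction

A forecaster knows the distribution $p$ of an uncertain state, and a decision maker wants to learn a statistic of $p$. The decision maker offers a scoring rule, which pays according to the forecaster's report and the realized state. Often she knows how a forecast could be *verified*: the value $\theta$ is correct exactly when $k$ given random variables, which depend on $\theta$, have mean zero. In this paper I ask whether a statistic that is easy to verify is also cheap to elicit.

Lambert (2012) settles the case $k=1$. For a continuous real-valued statistic that is nowhere locally constant, three properties coincide: the level sets are convex, each is cut out by one moment condition, and a strictly proper scoring rule exists. The statistic can moreover be rounded to intervals without harming incentives. Lambert also shows that convexity is not enough for statistics with finitely many values. He closes by asking how little information one can request while still learning the statistic of interest truthfully.

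For $k\ge2$ the equivalence fails. A vector of moment conditions can be integrated into a score only under symmetry restrictions (Frongillo and Kash, 2015; Fissler and Ziegel, 2016). Nor does a bounded number of auxiliary forecasts repair the failure. Two moment conditions identify the mean and the $j$th central moment, yet any identifiable report that elicits this moment exactly has at least $j$ coordinates (Jia, 2026).

I show that the equivalence returns, in quantitative form, when reports are measured in bits. Let $N(\gamma)$ be the least number of reports of a scoring rule that elicits the statistic to accuracy $\gamma$. Let $M(\gamma)$ be the least number of convex sets, on each of which the statistic is known to within $\gamma$, that cover the distributions. The second number involves no incentives. The main result, Theorem 2, is that

$$\log M(\gamma)\le\log N(\gamma)\qquad\text{and}\qquad\log N(3\gamma)\le Ck^2\log(2k)\,\log M(\gamma),$$

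with $C$ an absolute constant. It holds on any compact convex set of distributions, for any continuous function of a continuous $k$-dimensional statistic defined by $k$ moment conditions. For these statistics convexity thus answers Lambert's question, up to a factor of three in accuracy and a factor in length that depends on $k$ alone. Theorem 3 shows that this factor must grow polynomially with $k$.

The scoring rules have a simple form. The forecaster decides whether to buy or sell each of a sequence of securities, at decreasing stakes. The same construction applies to finite statistics away from ties (Theorem 1). It also determines, up to a polynomial and a factor of five in accuracy, how many such decisions an arbitrary statistic requires (Theorem 4). The results bound the length of the report. They do not bound the computation needed to design the rule, or the ratio between its stakes.

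Elicitation complexity was introduced by Lambert, Pennock and Shoham (2008) and developed by Frongillo and Kash (2021). That literature counts the real coordinates of an exact report. When the moment conditions are triangular, the coordinates can be scored one after another, as in Fissler and Hoga (2024). No such order is assumed here. Sequential questions generate the hierarchical power diagrams of Bourne et al. (2026) and Whitmeyer (2026), who study their extremal properties. In mechanism design, Fadel and Segal (2009) study the communication cost of incentives.

The question also resembles the comparison of certificates with deterministic protocols in Aho, Ullman and Yannakakis (1983). Feldman (2017) characterizes how many expectation queries a statistical problem requires. His general upper bound for search problems depends on the Kullback–Leibler radius of the class of distributions, and polynomially on the precision of the queries. Chen, Li and Yannakakis (2024) and Haslebacher et al. (2025) use Brouwer's theorem to find informative queries for contraction maps.

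I borrow two further tools. Progress is measured by counting pairs that remain to be distinguished, as in Dasgupta (2005). Hyperplanes are normalized by the transform of Forster (2002), in the subspace form that Hopkins et al. (2020) use for point location. Point-location bounds grow with the ambient dimension, which here is the number of states. The task is to remove that dependence.

Section 2 sets out the model. Sections 3 and 4 treat finite and continuous statistics in turn, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model

Let $\Omega$ be a measurable space of states. Fix a vector space $\mathcal H$ of bounded measurable functions on $\Omega$ that contains the constants. Its members are called *securities*. Write $h(p)$ for the expectation of $h$ under $p$, and likewise for vectors of securities.

The possible distributions form a nonempty convex set $\Delta$. It carries the weakest topology in which every map $p\mapsto h(p)$, $h\in\mathcal H$, is continuous. **Throughout, $\Delta$ is compact and Hausdorff.** Three cases qualify in particular:

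- any closed convex set of distributions on a finite $\Omega$;
- all distributions on a compact metric space, with continuous securities;
- any convex set that is compact in total variation, with all bounded measurable securities.

Logarithms are in base 2, $k\ge1$ is an integer, and $C$ is an absolute constant whose value may change.

**Scoring rules.** A *scoring rule* consists of a finite set of reports $R$, a bounded measurable payoff $S(r,\omega)$, and a *link* that assigns a value of the statistic to each report. Its *length* is $\log|R|$. The forecaster knows $p$ and maximizes his expected payoff. The *cell* of $r$ is the set of distributions at which $r$ is optimal. Cells are convex and cover $\Delta$. Every guarantee below applies to all optimal reports.

**Questionnaires.** A *questionnaire* is a finite binary tree with a security at each internal node. At each node the forecaster buys ($s=+1$) or sells ($s=-1$). If a leaf $r$ is reached by giving answers $s_1,s_2,\dots$ to securities $h_1,h_2,\dots$, its *region* is

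$$\{p\in\Delta: s_th_t(p)\ge0\text{ for all }t\}.$$

The *length* of the questionnaire is its depth. For $0<\eta<1$ it defines a scoring rule whose reports are the leaves:

$$S_\eta(r,\omega)=\sum_t\eta^t s_th_t(\omega).\tag{1}$$

The forecaster sees the whole tree, and may misanswer one question in order to reach better ones. Lemma 1 shows that this does no harm when $\eta$ is small.

**Verification.** The next definition describes what $k$ expectations can confirm.

**Definition 1.** A *$k$-test* is a set $\{p\in\Delta:V(p)\in A\}$, where $V\in\mathcal H^k$ and $A\subseteq\mathbb R^k$ is closed and convex.

**Definition 2.** A statistic $\Lambda:\Delta\to\mathbb R^k$ is *identifiable* if, for each $\theta\in\Lambda(\Delta)$, there is $V_\theta\in\mathcal H^k$ such that

$$\Lambda(p)=\theta\iff V_\theta(p)=0.$$

No regularity is required of the map $\theta\mapsto V_\theta$.

## 3 Statistics with Finitely Many Values

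A finite statistic is given by level sets $F(\theta)$, $\theta\in\Theta$, that cover $\Delta$. They may overlap at ties. Suppose there are $m$ values, each of which can be confirmed by $k$ expectations. Different values may call for different expectations, so the statistic may depend on $mk$ of them in all. A report of length polynomial in $k$ and $\log m$ nevertheless suffices.

**Theorem 1.** *Let a statistic have $m$ level sets, each a $k$-test. For each $\theta$, let $K_\theta$ be any closed convex set of distributions at which $\theta$ is the only true value. There is a scoring rule of length at most*

$$Ck\log m\,\big(k\log(2k)+\log m\big)$$

*such that, for all $\theta$ and all $p\in K_\theta$, every optimal report is linked to $\theta$.*

The sets $K_\theta$ may come arbitrarily close to the ties without affecting the bound. The ties themselves cannot be included.

**Proposition 1.** *For each $k$ there is a statistic with $m=2^k$ level sets, each a $k$-test, with the following property. Any scoring rule whose optimal reports are linked to true values at all distributions has at least $2^{m/2}$ reports.*

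Theorem 1 follows from a separation result that also drives Section 4. Take nonempty closed convex sets $K_1,\dots,K_m\subseteq\Delta$, and declare some pairs $\{i,j\}$ of distinct indices to be *conflicts*. A set *resolves* the conflict $\{i,j\}$ if it misses $K_i$ or misses $K_j$.

**Definition 3.** A cover $\mathcal T$ of $\Delta$ has *Helly number at most $\ell$* if the following holds. Whenever each $T\in\mathcal T$ is assigned a security $H_T$ with $H_T(p)<0$ for all $p\in T$, some $\ell$ or fewer of the sets $\{p:H_T(p)<0\}$ cover $\Delta$.

**Proposition 2.** *Suppose $\Delta$ has a cover by $k$-tests, with Helly number at most $\ell$, in which each test resolves every conflict. Then there is a questionnaire of length at most*

$$Ck\log m\,\big(k\log(2k)+\log\ell\big)$$

*in which each region resolves every conflict.*

The sets $K_i$ need not be tests, and the cover may be infinite.

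*Proof intuition for Proposition 2.* The decision maker cannot afford to search for a test that contains $p$. The key is that each test is useful on an entire half-space around it.

Fix a test $T$. For each conflict, some combination of the test's securities and a constant is negative on $T$ and positive on one side of the conflict. Normalize these combinations by Forster's transform, and let $H_T$ be their average. Wherever $H_T(p)\le0$, a share of order $1/k$ of them are negative by a clear margin. Then $O(k\log 2k)$ answers about the test's securities resolve that share of the conflicts.

At most $\ell$ of these half-spaces cover $\Delta$. Since $\Delta$ is convex, a weighted sum of the corresponding $H_T$ is negative everywhere. Bisecting the sum finds a nonpositive term in $\lceil\log\ell\rceil$ questions. After $O(k\log m)$ repetitions no conflict remains. □

## 4 Statistics with a Continuum of Values

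Now let $\Gamma:\Delta\to Y$ take values in a metric space $(Y,d)$, and let $\gamma>0$. A subset of $\Delta$ is *$\gamma$-accurate* if its image under $\Gamma$ lies in a closed ball of radius $\gamma$. Define:

- $M(\gamma)$, the least number of $\gamma$-accurate closed convex sets that cover $\Delta$;
- $N(\gamma)$, the least number of reports of a scoring rule such that, at every $p$, every optimal report is linked to a value within $\gamma$ of $\Gamma(p)$.

When $\Gamma$ is continuous, $M(\gamma)$ is finite by compactness.

**Theorem 2.** *Let $\Gamma$ be continuous and $\gamma>0$. Then $M(\gamma)\le N(\gamma)$. Suppose also that $\Gamma$ is a function of an identifiable statistic $\Lambda:\Delta\to\mathbb R^k$.*

1. *If $\Lambda$ is continuous, then*
$$\log N(3\gamma)\le Ck^2\log(2k)\,\log M(\gamma).$$
2. *If $\Omega$ is finite, then, whether or not $\Lambda$ is continuous,*
$$\log N(3\gamma)\le Ck\big(k\log(2k)+\log|\Omega|\big)\log M(\gamma).$$

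Note that $M$ refers to $\Gamma$. The auxiliary statistic enters only through $k$, however rapidly it oscillates.

*Proof intuition for Theorem 2.* Take a smallest convex cover, and say that two of its sets conflict when they share no value of $\Gamma$. The level sets of $\Lambda$ are $k$-tests that resolve every conflict. There may be a continuum of them, but when $\Lambda$ is continuous their Helly number is at most $k+1$. If it were larger, one could choose, continuously in $\theta$, a distribution whose value is not $\theta$. Composing this choice with $\Lambda$ would contradict Brouwer's theorem. Proposition 2 then applies. □

The theorem covers the variance and all higher central moments with $k=2$, and the covariance with $k=3$. It also covers simultaneous systems with no order among their equations. An example is an exactly identified nonlinear instrumental-variable model, on a compact convex class where its solution is unique and continuous.

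For a well-posed system the bound is explicit, and the condition number enters only through its logarithm.

**Corollary 1.** *Let $\Gamma=\Lambda$ take values in the unit ball of a norm on $\mathbb R^k$. Suppose there are $0<c\le L$ and vectors $V_\theta\in\mathcal H^k$ such that, for all $\theta\in\Lambda(\Delta)$ and $p\in\Delta$,*

$$c\|\theta-\Lambda(p)\|\le\|V_\theta(p)\|\le L\|\theta-\Lambda(p)\|.$$

*Then*

$$\log N(3\gamma)\le Ck^3\log(2k)\,\log\Big(1+\frac{2L}{c\gamma}\Big).$$

For comparison, if the range is the whole ball, an honest forecaster already needs $k\log(1/3\gamma)$ bits to state the value to this accuracy.

With finitely many states, identifiability follows from convexity and a nondegeneracy condition. For $k=1$ the condition is Lambert's requirement that the statistic be nowhere locally constant.

**Proposition 3.** *Let $|\Omega|=n+1$, and let $\Lambda$ be a continuous map from the strictly positive distributions to $\mathbb R^k$. If its level sets are convex and of dimension at most $n-k$, then it is identifiable on every compact convex set of strictly positive distributions.*

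The dependence on $k$ in Theorem 2 cannot be removed, by questionnaires or by any other scoring rules.

**Theorem 3.** *Let $n\ge2$ and $k=2n^2$. There are a compact convex set of distributions on $k+1$ states and a continuous real-valued statistic on it such that*

$$M(\gamma)\le\lceil1/\gamma\rceil\,n(4n)^n\quad\text{for all }\gamma>0,\qquad N(1/2)\ge2^{n^2}.$$

On $k+1$ states every statistic is a function of $k$ probabilities, so part 1 of Theorem 2 applies. Taking $\gamma=1/6$ shows that its factor $k^2\log(2k)$ cannot be replaced by $o(\sqrt k/\log k)$.

The last result makes no assumption on $\Gamma$. A *$\gamma$-audit* is a cover of $\Delta$ by $m$ $\gamma$-accurate $k$-tests, and its *size* is $k+\log m$. To support a forecast, one names a test, and the auditor checks $k$ expectations. Let $A(\gamma)$ be the least size of a $\gamma$-audit. Let $Q(\gamma)$ be the least length of a questionnaire whose regions are all $\gamma$-accurate. Either number may be infinite.

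**Theorem 4.** *For every statistic and every $\gamma>0$,*

$$A(\gamma)\le2Q(\gamma)+1,\qquad\max\{Q(5\gamma),\log N(5\gamma)\}\le C\,A(\gamma)^3\log\big(2A(\gamma)\big).$$

*The exponent $3$ cannot be replaced by any number smaller than $2$.*

## 5 Concluding Remarks

Measured in real coordinates, the gap between verifying a statistic and eliciting it is unbounded already for two moment conditions. Measured in bits, and for continuous statistics, incentives cost at most a factor polynomial in $k$ beyond what convexity requires, with a factor of three in accuracy.

The construction is also a method for solving equations. In part 1 of Theorem 2, each round uses only constants and the securities $V_\theta$ for at most $k+1$ values of $\theta$. Under Corollary 1, the equation $V_\theta(p)=0$ is therefore solved to accuracy $3\gamma$ with $O(k^3\log(1+2L/c\gamma))$ evaluations.

For instance, let $\Omega$ be the compact set of $\lambda$-contractions $f$ of the unit ball of any norm on $\mathbb R^k$, and put $V_\theta(f)=f(\theta)-\theta$. An average of $\lambda$-contractions is a $\lambda$-contraction, so the corollary holds with $c=1-\lambda$ and $L=2$. Fixed points can thus be approximated with a number of evaluations polynomial in $k$, $\log(1/\gamma)$ and $\log(1/(1-\lambda))$. Chen, Li and Yannakakis (2024) and Haslebacher et al. (2025) obtain smaller polynomials for the $\ell_\infty$ and $\ell_p$ norms.

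Two questions are not settled here. The best factor in Theorem 2 lies somewhere between $\sqrt k/\log k$ and $k^2\log k$. And I do not know whether $\log N(3\gamma)$ is bounded by a polynomial in $\log M(\gamma)$ for all continuous statistics, with no limit on the number of moment conditions.

# Appendix

## A Proofs of Section 3

An inequality such as "$h<0$ on $T$" always refers to the expectations $h(p)$, $p\in T$.

**Lemma 1.** *Fix a questionnaire and finitely many closed subsets of $\Delta$. For small $\eta$, the cell of each leaf under $S_\eta$ misses each of these sets that the leaf's region misses.*

*Proof.* Let $B$ bound the absolute values of all securities in the tree. Suppose leaf $r$ is optimal at $p$. Compare it with a leaf that agrees with $r$ before step $t$ and differs at step $t$. By (1),

$$2\eta^ts_th_t(p)+\frac{2B\eta^{t+1}}{1-\eta}\ge0.$$

Hence $\min_ts_th_t(p)\ge-B\eta/(1-\eta)$ on the cell of $r$. If the region of $r$ misses a closed set $K$, the continuous function $\min_ts_th_t(p)$ is negative on $K$. By compactness it is bounded away from zero there. There are finitely many leaves and sets, so one small $\eta$ serves for all. □

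The next lemma is known (Forster, 2002; Hopkins et al., 2020). I include the variational proof.

**Lemma 2.** *Let $u_1,\dots,u_J$ be nonzero vectors in a space of dimension at most $n$. There is a subspace $E$, of some dimension $e\ge1$, that contains at least $eJ/n$ of them. It carries an inner product for which the average of $\langle u_j/|u_j|,b\rangle^2$, over those $u_j$ in $E$, equals $|b|^2/e$ for every $b\in E$.*

*Proof.* Choose a nonzero subspace $E$ of least dimension that contains at least $J\dim E/n$ of the vectors. Discard the others. By minimality, a subspace of $E$ of dimension $i$, with $0<i<e$, contains a share less than $i/e$ of those that remain.

Identify $E$ with $\mathbb R^e$. For $G$ positive definite with determinant one, let $\Phi(G)$ be the average of $\log(u_j^\top Gu_j)$. I claim that $\Phi$ attains its minimum.

Take a sequence of such matrices that leaves every compact set. Their eigenvalues $\alpha_1\le\dots\le\alpha_e$ satisfy $\alpha_e/\alpha_1\to\infty$. Along a subsequence, orthonormal eigenbases converge to a basis $f_1,\dots,f_e$. Let $F_i$ be the span of $f_1,\dots,f_i$, and $w_i$ the share of vectors in $F_i$. If $u_j\in F_i\setminus F_{i-1}$, then eventually $u_j^\top Gu_j\ge\kappa\alpha_i$ for a fixed $\kappa>0$. Using $\sum_i\log\alpha_i=0$ and summing by parts,

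$$\Phi(G)\ge\log\kappa+\sum_{i<e}\Big(\frac ie-w_i\Big)\log\frac{\alpha_{i+1}}{\alpha_i}\longrightarrow\infty.$$

This proves the claim. Give $E$ the inner product defined by a minimizer, and let $\hat u_j$ be the normalized vectors. Perturb the minimizer by $\exp(tB)$, with $B$ self-adjoint and traceless. The first-order condition says that $\langle\hat u_j,B\hat u_j\rangle$ averages to zero. So the average of $\hat u_j\otimes\hat u_j$ is a multiple of the identity, and its trace is one. □

**Lemma 3.** *Let $T$ be a nonempty $k$-test that resolves every member of a nonempty set $\mathcal C$ of conflicts. There are a security $H_T$, negative on $T$, and a questionnaire of length at most $Ck\log(2k)$ with the following property. For each region $X$, the set $X\cap\{H_T\le0\}$ resolves at least $|\mathcal C|/(4(k+1))$ members of $\mathcal C$.*

*Proof.* Write $T=\{p:V(p)\in A\}$.

STEP 1. For each $c\in\mathcal C$, choose one of its two sets, $K_c$, that misses $T$. The compact convex set $V(K_c)$ is disjoint from the closed convex set $A$. Strict separation gives a security $h_c$ in the span of $1,V_1,\dots,V_k$ with

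$$h_c>0\text{ on }K_c,\qquad h_c<0\text{ on }T.$$

Apply Lemma 2 to these securities, with $n=k+1$. It gives a subspace $E$ of dimension $e$ that contains $h_c$ for all $c$ in a set $\mathcal C'$, where $|\mathcal C'|\ge e|\mathcal C|/(k+1)$.

Rescale these $h_c$ to unit norm, and let $W=(W_1,\dots,W_e)$ be an orthonormal basis of $E$. Then $h_c(p)=\langle u_c,W(p)\rangle$ for unit vectors $u_c\in\mathbb R^e$, and

$$\frac1{|\mathcal C'|}\sum_{c\in\mathcal C'}\langle u_c,b\rangle^2=\frac{|b|^2}e\qquad\text{for all }b\in\mathbb R^e.\tag{2}$$

Let $H_T$ be the average of $h_c$ over $\mathcal C'$. It is negative on $T$.

STEP 2. The questionnaire reads the direction of $W(p)$ in three stages.

1. It offers each $W_i$, and obtains signs $s_i$.
2. It offers $e-1$ differences $s_iW_i-s_jW_j$ in a knockout tournament. This finds an index $i^*$ for which $s_iW_i(p)$ is largest.
3. For each $i\ne i^*$, it makes $t=\lceil\log(4e^{3/2})\rceil$ bisection steps over $\alpha\in[0,1]$, offering $s_iW_i-\alpha s_{i^*}W_{i^*}$.

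The length is $e+(e-1)(t+1)\le Ck\log(2k)$.

When $W(p)\neq0$, put $b(p)=W(p)/\|W(p)\|_\infty$. If two such distributions $p,p'$ lie in the same region, then $b(p)$ and $b(p')$ differ by at most $2^{-t}$ in each coordinate. So

$$|b(p)-b(p')|\le\frac1{4e}.\tag{3}$$

STEP 3. Fix a region $X$, and let $X'=X\cap\{H_T\le0\}$. If $W$ vanishes on $X'$, then so does every $h_c$ with $c\in\mathcal C'$. In that case $X'$ resolves all of $\mathcal C'$.

Otherwise take $p\in X'$ with $W(p)\ne0$, and set $z_c=\langle u_c,b(p)\rangle/|b(p)|$ for $c\in\mathcal C'$. These numbers lie in $[-1,1]$. Their average is nonpositive, because $H_T(p)\le0$. By (2), the average of $|z_c|$ is at least $1/e$. Hence the average of their negative parts is at least $1/(2e)$. It follows that $z_c\le-1/(4e)$ for a share at least $1/(4e)$ of $\mathcal C'$.

For each such $c$ we have $\langle u_c,b(p)\rangle\le-1/(4e)$, since $|b(p)|\ge1$. By (3), $h_c(p')\le0$ for every $p'\in X$ with $W(p')\ne0$. The same holds trivially when $W(p')=0$. So $X$ misses $K_c$. The number of conflicts resolved is at least $|\mathcal C'|/(4e)\ge|\mathcal C|/(4(k+1))$. □

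**Lemma 4.** *If the sets $\{H_a<0\}$, $a=1,\dots,\ell$, cover $\Delta$, there is a questionnaire of length at most $\lceil\log\ell\rceil$ each of whose regions lies in some $\{H_a\le0\}$.*

*Proof.* The image of $\Delta$ under $(H_1,\dots,H_\ell)$ is compact and convex, and misses the nonnegative orthant. Separation gives weights $\lambda_a\ge0$ with $\sum_a\lambda_aH_a<0$ on $\Delta$.

Start from $I=\{a:\lambda_a>0\}$. Split $I$ into two parts $I'$ and $I''$, as equal in size as possible, and offer $\sum_{a\in I'}\lambda_aH_a$. Replace $I$ by $I'$ after a sale, and by $I''$ after a purchase. In both cases $\sum_{a\in I}\lambda_aH_a\le0$ continues to hold on the current region. Stop when $I$ is a singleton. □

### A.1 Proof of Proposition 2

If there are no conflicts, no question is needed. Otherwise discard any empty tests, and build the tree in rounds.

At a current leaf, let $\mathcal C$ be the set of conflicts that its region does not resolve. If $\mathcal C$ is nonempty, apply Lemma 3 to $\mathcal C$ and to every test $T$ of the cover. By Definition 3, at most $\ell$ of the sets $\{H_T<0\}$ cover $\Delta$. Append the questionnaire of Lemma 4. Each new region lies in some $\{H_T\le0\}$. Below it, append the questionnaire that Lemma 3 gives for that $T$.

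A round has length at most $\lceil\log\ell\rceil+Ck\log(2k)$. Along every branch, it multiplies the number of unresolved conflicts by at most $1-1/(4(k+1))$. There are fewer than $m^2$ conflicts at the start, so none remains after $\lceil8(k+1)\ln m\rceil$ rounds. □

### A.2 Proof of Theorem 1

Declare every pair of nonempty sets $K_\theta$ a conflict. The level set $F(\theta)$ misses $K_{\theta'}$ for all $\theta'\ne\theta$, so it resolves every conflict. The level sets form a cover with $m$ members, so its Helly number is at most $m$.

By Proposition 2 and Lemma 1, there is a scoring rule of the stated length in which each cell meets at most one $K_\theta$. Link the report to that $\theta$, or to any value if its cell meets none. □

### A.3 Proof of Proposition 1

The cube $[-1,1]^n$ can be identified with a set of distributions on $\{0,\dots,n\}$ by putting $p_i=(1+x_i)/(2n)$ for $i\ge1$. Expectations are then exactly the affine functions of $x$.

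Take a complete binary tree of depth $k$, with one coordinate $x_v$ for each internal node $v$. The values of the statistic are the leaves. A leaf is true if $x_v\ge0$ wherever its path turns right, and $x_v\le0$ wherever it turns left. These level sets are $k$-tests.

Call the $m/2$ parents of leaves *bottom nodes*. Let $E$ be the part of the open cube on which all other coordinates vanish. Fix a scoring rule whose optimal reports are always linked to true values. Let $v$ be a bottom node, and let $z\in E$ have $z_v=0$. I claim that two reports with different slopes in $x_v$ are optimal at $z$.

Perturb the coordinates of the ancestors of $v$ to get a point $z'$ at which they are nonzero and lead to $v$. There are finitely many reports, so there are $r_+$ and $r_-$ that are optimal at $z'+\epsilon e_v$ and $z'-\epsilon e_v$, respectively, along a sequence $\epsilon\downarrow0$. Both are optimal at $z'$. If their slopes in $x_v$ were equal, $r_-$ would be optimal at $z'+\epsilon e_v$, where its linked value is false. Now let $z'\to z$ along a subsequence on which the pair is constant. This proves the claim.

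At a point interior to a cell, relative to $E$, the maximal expected score is locally affine on $E$. All reports optimal there have the same slope in $x_v$. So the interior of a cell relative to $E$ avoids every hyperplane $x_v=0$. Being convex, it lies in one orthant of $E$. Each of the $2^{m/2}$ orthants is covered by finitely many closed cells, and so meets the interior of one. □

## B Proofs of Section 4

**Lemma 5.** *The level sets of a continuous map $\Lambda:\Delta\to\mathbb R^k$ form a cover with Helly number at most $k+1$.*

*Proof.* Let $\Theta=\Lambda(\Delta)$. For each $\theta\in\Theta$, let $H_\theta$ be negative on $\Lambda^{-1}(\theta)$. The set $D_\theta=\{p\in\Delta:H_\theta(p)\ge0\}$ is compact and convex. Suppose, for a contradiction, that any $k+1$ or fewer of these sets have a common point.

The set $O_\theta=\Theta\setminus\Lambda(D_\theta)$ is open in $\Theta$ and contains $\theta$. A compact subset of $\mathbb R^k$ has covering dimension at most $k$. So there is a finite continuous partition of unity $(\varphi_a)$ on $\Theta$ with two properties. At most $k+1$ of the functions are positive at any point, and each set $\{\varphi_a>0\}$ lies in some $O_{\theta_a}$.

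For each nonempty set $\sigma$ of at most $k+1$ indices, choose $q_\sigma\in\bigcap_{a\in\sigma}D_{\theta_a}$. Define

$$\beta_\sigma(\theta)=\Big(\min_{a\in\sigma}\varphi_a(\theta)-\max_{a\notin\sigma}\varphi_a(\theta)\Big)^+,\qquad g(\theta)=\frac{\sum_\sigma\beta_\sigma(\theta)\,q_\sigma}{\sum_\sigma\beta_\sigma(\theta)},$$

where a maximum over no indices is zero. The denominator is positive, as one sees by taking $\sigma=\{a:\varphi_a(\theta)>0\}$. So $g$ is continuous.

Let $a$ maximize $\varphi_a(\theta)$. Every $\sigma$ with $\beta_\sigma(\theta)>0$ contains $a$, so $g(\theta)\in D_{\theta_a}$ by convexity. But $\theta\in O_{\theta_a}$. Hence

$$\Lambda(g(\theta))\ne\theta\qquad\text{for every }\theta\in\Theta.\tag{4}$$

The continuous map $g\circ\Lambda$ sends the convex hull of the finitely many $q_\sigma$ into itself. By Brouwer's theorem it has a fixed point $p$. Then $\theta=\Lambda(p)$ contradicts (4). □

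### B.1 Proof of Theorem 2

The cells of a scoring rule with accuracy $\gamma$ are convex and $\gamma$-accurate. Since $\Gamma$ is continuous, so are their closures. Hence $M(\gamma)\le N(\gamma)$.

For the upper bounds, let $K_1,\dots,K_m$ be a cover with $m=M(\gamma)$, where $\Gamma(K_i)$ lies within $\gamma$ of $y_i$. Declare $\{i,j\}$ a conflict when $\Gamma(K_i)\cap\Gamma(K_j)=\emptyset$. Each level set of $\Lambda$ is a $k$-test on which $\Gamma$ is constant, so it resolves every conflict.

In part 1, these level sets have Helly number at most $k+1$ by Lemma 5. In part 2, consider any assignment $(H_T)$ as in Definition 3. The sets $\Delta\cap\{H_T\ge0\}$ are compact and convex, have empty intersection, and lie in a space of dimension $|\Omega|-1$. By Helly's theorem, some $|\Omega|$ or fewer of them have empty intersection. So the Helly number is at most $|\Omega|$.

In each case, Proposition 2 and Lemma 1 give a scoring rule of the stated length whose cells resolve every conflict. Link each report with a nonempty cell to $y_j$, for some $K_j$ that meets the cell.

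Suppose this report is optimal at $p$, and choose $i$ with $p\in K_i$. The cell meets both $K_i$ and $K_j$, so there is $y\in\Gamma(K_i)\cap\Gamma(K_j)$. Therefore

$$d(\Gamma(p),y_j)\le d(\Gamma(p),y_i)+d(y_i,y)+d(y,y_j)\le3\gamma.\qquad\square$$

### B.2 Proof of Corollary 1

The two inequalities make $\Lambda$ identifiable. The first, with $\theta=\Lambda(p_0)$, shows that $\Lambda$ is continuous at $p_0$.

Put $\rho=c\gamma/L$, and take a maximal subset of $\Lambda(\Delta)$ whose points are more than $\rho$ apart. By comparison of volumes it has at most $(1+2/\rho)^k$ points. For each such point $\theta$, the set $\{p:\|V_\theta(p)\|\le c\gamma\}$ is closed and convex. It is $\gamma$-accurate by the first inequality. By the second, it contains every $p$ with $\|\theta-\Lambda(p)\|\le\rho$. So $M(\gamma)\le(1+2/\rho)^k$, and Theorem 2 applies. □

### B.3 Proof of Proposition 3

Let $F$ be a level set and let $p\in F$. By convexity, the directions $v$ such that $p\pm\epsilon v\in F$ for some $\epsilon>0$ form a linear subspace $U_p$.

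Suppose $\dim U_p<n-k$. Choose a $(k+1)$-dimensional space of directions that meets $U_p$ only at zero. The Borsuk–Ulam theorem, applied to a small sphere in this space, gives $v\ne0$ with $\Lambda(p+v)=\Lambda(p-v)$. Level sets are convex, so this common value is $\Lambda(p)$. Then $v\in U_p$, a contradiction.

Thus $\dim U_p\ge n-k\ge\dim F$. It follows that $F$ has dimension $n-k$ and is open in its affine hull. It is also closed in the set of strictly positive distributions in that hull. This set is connected, so it equals $F$. The $k$ affine equations of the hull supply $V_\theta$. □

### B.4 Proof of Theorem 3

The example is a continuous version of a standard separation between certificates and decision trees, an AND of ORs of parities. The point is to show that the separation holds against every scoring rule.

Identify $\Delta$ with $[-1,1]^k$ as in A.3. Name the coordinates $x_{ij}$ and $x'_{ij}$, for $1\le i,j\le n$. Put

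$$\pi(a,b)=\max\{\min(a,b),\min(-a,-b)\}=\operatorname{sign}(ab)\min(|a|,|b|),$$

$$g(x)=\min_i\max_j\pi(x_{ij},x'_{ij}).$$

For $\tau>0$, let $\Gamma_\tau$ be $g/\tau$ truncated to $[-1,1]$.

STEP 1: THE COVER. Cover $[-1,1]$ by $\lceil1/\gamma\rceil$ closed intervals of length at most $2\gamma$. The preimage of each has the form $\{a\le g\le b\}$, possibly with an infinite endpoint.

The set $\{g\ge a\}$ is a union of at most $(2n)^n$ boxes: choose a column and a sign in every row. Since $-\pi(u,v)=\pi(u,-v)$, the set $\{g\le b\}$ is a union of at most $n2^n$ boxes: choose a row, and a sign in each of its columns. Each box constrains at most $2n$ coordinates. Intersecting them gives, for every $\tau$, a cover by at most $\lceil1/\gamma\rceil n(4n)^n$ $\gamma$-accurate $4n$-tests.

STEP 2: DECISION TREES. Let $f$ be the restriction of $g$ to $\{\pm1\}^k$. I claim that a decision tree that computes $f$ by reading coordinates has at least $2^{n^2}$ leaves.

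An adversary answers the first coordinate read in each pair $(x_{ij},x'_{ij})$ freely. He answers the second so that their product is $-1$, unless this completes the row, in which case he makes it $+1$. While some row is incomplete, both values of $f$ remain possible. So the tree reads every coordinate. The $2^{n^2}$ sequences of free answers lead to distinct leaves.

STEP 3: FROM SCORING RULES TO TREES. Call a scoring rule *separating* if no cell meets both $\{\Gamma_\tau=1\}$ and $\{\Gamma_\tau=-1\}$. Any rule with accuracy $1/2$ is separating. It suffices to show that, for some $\tau$, every separating rule has at least $2^{n^2}$ reports.

Suppose instead that there are smaller separating rules along a sequence $\tau\to0$. Remove reports that duplicate another's expected score, and pass to a subsequence with a fixed report set $R$.

For each $R'\subseteq R$ with at least two members, consider the expected scores of its reports, as affine functions of $x$. Subtract that of one fixed member from all of them, and divide by the largest absolute coefficient that results. Along a further subsequence they converge to affine functions $\lambda_r^{R'}$, $r\in R'$, which are not all equal.

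For $s\in\{\pm1\}^k$, let $x(s)=(s_1\epsilon,s_2\epsilon^2,\dots,s_k\epsilon^k)$. Fix $\epsilon\in(0,1)$ so small that every nonzero difference $\lambda_r^{R'}-\lambda_{r'}^{R'}$ has, at every $x(s)$, the sign of its first nonzero term. Here the constant term comes first, followed by the coordinates in order.

Pass to a subsequence along which a fixed report $r(s)$ is optimal at $x(s)$, for each $s$. Two facts follow.

- For $\tau\le\epsilon^k$ we have $\Gamma_\tau(x(s))=f(s)$. Since the rules are separating, $r(s)$ determines $f(s)$.
- If $r(s)\in R'$, then $r(s)$ maximizes $\lambda_r^{R'}(x(s))$ over $R'$.

Now build a decision tree that maintains a set $R'$ containing $r(s)$, starting from $R$. While $|R'|\ge2$, find the first position at which the coefficients of the $\lambda_r^{R'}$ are not all equal. If it is the constant term, keep the reports with the largest constant. If it is coordinate $i$, read $s_i$ unless it is already known, and keep the reports that maximize $s_i$ times their coefficient.

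By the second fact, $r(s)$ is always kept. The set shrinks at every step, and the two answers to a query leave disjoint sets. So the tree finds $r(s)$ and has at most $|R|$ leaves. By the first fact it computes $f$. This contradicts Step 2. □

### B.5 Proof of Theorem 4

A questionnaire of length $q$ has at most $2^q$ regions, each a $\max(q,1)$-test. Hence $A(\gamma)\le2Q(\gamma)+1$.

Conversely, take a $\gamma$-audit with nonempty $k$-tests $K_1,\dots,K_m$, where $\Gamma(K_i)$ lies within $\gamma$ of $y_i$. Declare $\{i,j\}$ a conflict if no test of the audit meets both $K_i$ and $K_j$. Each test then resolves every conflict, and the Helly number is at most $m$. Proposition 2 gives a questionnaire of length at most

$$Ck\log m\,\big(k\log(2k)+\log m\big)\le C(k+\log m)^3\log\big(2(k+\log m)\big).$$

Its regions resolve every conflict. By Lemma 1, so do the cells of $S_\eta$ for small $\eta$.

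If such a region or cell meets both $K_i$ and $K_j$, then some $K_a$ meets both as well. So $d(y_i,y_j)\le d(y_i,y_a)+d(y_a,y_j)\le4\gamma$. Assigning to the region or cell the value $y_j$ of any $K_j$ that it meets therefore gives accuracy $5\gamma$.

Finally, consider the statistic of Theorem 3. Step 1 of B.4 gives $A(1/10)=O(n\log n)$, while $\log N(1/2)\ge n^2$. So no exponent smaller than $2$ is possible. □
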